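# Minimax Limits on Borrowing Strength Across Sampling Schedules in Gaussian Functional Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a functional predictor is measured with error at a few time points, the best prediction of the response depends on which time points were used. Radchenko, Qiao and James (2015) showed that an index model keeps its indices under every such schedule but acquires a different link under each one. We determine how far any method can carry information from one schedule to another. We assume Gaussian predictors in a finite basis, Gaussian measurement error, a bounded link, and a bounded number of visits drawn from a grid or a regular continuous design. The minimax excess prediction error at a given schedule is then $n^{-\alpha+o(1)}$, where $\alpha$ depends only on the reliability matrices of the indices. The lower bound holds even with known indices and smooth links. Least squares attains the exponent when the finite-dimensional parameters are known or estimable at the root-$n$ rate.

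We find $\alpha$ in closed form when the training reliability matrices have a nonsingular largest element. In general, $\alpha=1$ exactly when an ellipsoid attached to the target schedule lies in the polynomial hull of the training ellipsoids. For two nonsingular training matrices this means domination by a weighted matrix geometric mean, so two schedules can jointly give a nearly parametric rate where neither does alone. In a two-index example with known parameters, one visit per curve at a uniformly random time gives a polynomial rate, whereas one visit on a finite grid does not permit consistent prediction.

*Some key words:* Index Model; Matrix Geometric Mean; Measurement Error; Minimax Lower Bound; Polynomial Hull; Sparse Functional Data

## 1 Introduction

Index models are a standard tool for non-linear regression on curves; see James and Silverman (2005) and Chen *et al.* (2011). For curves recorded at only a few noisy time points, Jiang *et al.* (2014) and Yao *et al.* (2015) estimate the index space by inverse regression, and Yan and Yao (2026) develop minimax theory for the linear model.

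Radchenko *et al.* (2015), henceforth RQJ, study the model

$$Y=m(Z)+\varepsilon, \tag{1}$$

where $Z\in\mathbb R^d$ collects linear projections of one or more Gaussian curves. The curves are seen only through noisy values $W$ taken on a *schedule* of time points $\mathbf t$. Theorem 1 of RQJ states that

$$E(Y\mid W,\mathbf t)=\tilde m_{\mathbf t}(\tilde Z),\qquad \tilde Z=E(Z\mid W,\mathbf t). \tag{2}$$

The indices survive sparse sampling, but the link changes with the schedule. A sample of $n$ subjects can involve $n$ links, and a future subject can require yet another. The SIMFE method of RQJ handles this by smoothing over subjects whose errors $Z-\tilde Z$ have similar laws in the Kullback–Leibler sense. RQJ prove convergence rates for the indices, but not for the links on which prediction depends.

We ask how accurately $\tilde m_{\mathbf t}$ can be learned by any method, including at schedules that never occur in training. Take a bounded link, a design satisfying assumption A2 below, and known or root-$n$ estimable parameters. We show that the minimax rate is $n^{-\alpha+o(1)}$ and characterize $\alpha$. On the training schedules $\alpha=1$ for every $d$, with no smoothness assumption. Elsewhere the rate may be nearly parametric or polynomially slower, or consistent prediction may be impossible. Kullback–Leibler closeness does not decide between these cases.

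The nearest statistical work is Carroll *et al.* (2009), continued by Mynbaev and Martins-Filho (2015). They predict from a scalar covariate of unknown law when the training and future measurement errors have different distributions, and obtain rates ranging from root-$n$ to slow nonparametric ones. Polynomial rates are also familiar in deconvolution when both signal and noise are supersmooth (Pensky and Vidakovic, 1999). Zhou *et al.* (2023) study shifts in missingness rates, and Oh (2026) finds minimax exponents for index maps when the Gaussian law of the input changes. Our problem has a feature with no scalar counterpart. Normal errors on the line are ordered by their variances. With several indices, different schedules measure different directions well, and our main results describe how such incomparable schedules combine.

Several tools come from elsewhere. The reduction to a modulus of continuity follows Donoho and Liu (1991), and Polyanskiy *et al.* (2017) obtained minimax exponents from extremal problems for analytic functions. We use the transform of Bargmann (1961). The comparison of Gaussian kernels in Appendix D parallels calculations for quantum Gaussian states (Seshadreesan *et al.*, 2018). Frenkel *et al.* (2025) showed that geometric means characterize asymptotic domination of tensor powers, for two matrices and for commuting families. Parts (a) and (b) of our Theorem 4 have the same form as their results, and Section 3 explains the difference.

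Section 2 sets out the model, an estimator and the exponent. Section 3 states the theorems, and Section 4 applies them to two designs. All proofs are in the appendices.

## 2 Prediction at a Given Schedule

Section 2.1 defines the risk, Section 2.2 gives the estimator, and Section 2.3 introduces the quantity that governs both.

### 2.1 The Model

As in RQJ, predictor $j$ of subject $i$ is $X_{ij}(t)=\mathbf s_j(t)^T\delta_{ij}$ for a finite orthonormal basis $\mathbf s_j$ on $[0,1]$. The stacked coefficients satisfy $\delta_i\sim N(\mu,\Delta)$ with $\Delta\succ0$. A schedule $\mathbf t$ lists the visit times for every predictor, and $S_{\mathbf t}$ is the block diagonal matrix of basis values at those times. We observe $n$ independent triples $(\mathbf t_i,W_i,Y_i)$, where

$$\mathbf t_i\sim\Pi,\qquad W_i=S_{\mathbf t_i}\delta_i+e_i,\qquad Y_i=m(Z_i)+\varepsilon_i .$$

The schedule is independent of $\delta_i$. Given both, $e_i\sim N(0,\sigma^2I)$ with $\sigma>0$.

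The $d$ indices $\int\beta_{jk}X_{ij}$ are taken to be linearly independent. An invertible affine map can be absorbed into $m$, so we write

$$Z_i=\eta^T(\delta_i-\mu),\qquad \eta^T\Delta\eta=I_d .$$

Put $\theta=(\mu,\Delta,\sigma^2,\eta)$ and $\tilde\Delta_{\mathbf t}=(\Delta^{-1}+\sigma^{-2}S_{\mathbf t}^TS_{\mathbf t})^{-1}$. Given $\mathbf t$ and $W=w$, the vector $Z$ is normal with mean and covariance

$$\tilde z=\sigma^{-2}\eta^T\tilde\Delta_{\mathbf t}S_{\mathbf t}^T(w-S_{\mathbf t}\mu),\qquad \Sigma_{\mathbf t}=\eta^T\tilde\Delta_{\mathbf t}\eta. \tag{3}$$

With $\phi$ denoting the normal density, the regression function (2) is

$$f_{m,\theta}(\mathbf t,w)=\int m(z)\,\phi(z;\tilde z,\Sigma_{\mathbf t})\,dz. \tag{4}$$

The *reliability matrix* of a schedule is the covariance of $\tilde Z$,

$$R_{\mathbf t}=I-\Sigma_{\mathbf t}=\eta^T\Delta S_{\mathbf t}^T(S_{\mathbf t}\Delta S_{\mathbf t}^T+\sigma^2I)^{-1}S_{\mathbf t}\Delta\eta. \tag{5}$$

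It satisfies $0\preceq R_{\mathbf t}\prec I$. Let $\mathcal R$ be the set of these matrices over the support of $\Pi$.

A future subject is measured on a fixed schedule $\mathbf t^*$, giving $W^*$. Its error variance may be any known positive multiple of $\sigma^2$, with (3)–(5) changed accordingly. Write $R_*$ and $\Sigma_*$ for its matrices. The excess squared prediction error of a rule $\hat f$ is

$$\mathcal L(\hat f)=E_{W^*}\{\hat f(W^*)-f_{m,\theta}(\mathbf t^*,W^*)\}^2 .$$

The minimax risk is $M_n=\inf_{\hat f}\sup E\,\mathcal L(\hat f)$. The supremum is over the response laws in assumption A1, which have $|m|\le1$. The rule may use $\theta$ and $\Pi$.

### 2.2 Pooled Least Squares

All the links in (2) come from the same $m$, so we fit $m$ directly.

**Algorithm 1** Pooled Least Squares

1. Set $\hat\theta=\theta$ if $\theta$ is known. Otherwise compute $\hat\theta$ from an independent sample.
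2. Choose $\hat m$ to minimize $\sum_i\{Y_i-f_{m,\hat\theta}(\mathbf t_i,W_i)\}^2$ over measurable $m$ with $|m|\le1$.
3. Predict with $\hat f(w)=f_{\hat m,\hat\theta}(\mathbf t^*,w)$.

Step 2 is convex, has no bandwidth, and does not depend on $\mathbf t^*$. Its criterion is weak-$*$ continuous on a compact metrizable set, so a measurable minimizer exists.

Replacing $\hat\eta$ by $\hat\eta O$, with $O$ orthogonal, does not change the class of fitted functions. Let $\epsilon$ be the Euclidean distance from $\hat\theta$ to $\theta$, minimized over $O$ and capped at one.

### 2.3 The Schedule Exponent

For an entire function $F$ on $\mathbb C^d$, define

$$\|F\|_0=\sup_{x,y\in\mathbb R^d}|F(x+iy)|e^{-|y|^2/2},\qquad \|F\|_R=\sup_{u\in\mathbb C^d}|F(R^{1/2}u)|e^{-|u|^2/2},$$

and $\|F\|_{\mathcal R}=\sup_{R\in\mathcal R}\|F\|_R$. One should think of $F$ as a transform of a perturbation of the link. The first quantity measures the size of the perturbation, and the second measures its visibility under a schedule with reliability $R$.

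We have $\|F\|_R\le\|F\|_0$. We also have $\|F\|_R\le\|F\|_{R'}$ when $R\preceq R'$, because then $R^{1/2}=R'^{1/2}U$ for a contraction $U$.

The *schedule exponent* $\alpha=\alpha(\mathcal R,R_*)$ is the largest $a\in[0,1]$ such that

$$\|F\|_{R_*}\le\|F\|_0^{1-a}\,\|F\|_{\mathcal R}^{\,a}\qquad\text{whenever }\|F\|_0<\infty. \tag{6}$$

With $0^0=1$, the admissible values of $a$ form a closed interval containing zero, so $\alpha$ is well defined.

## 3 Theoretical Results

We use two assumptions, given in full in Appendix A. Assumption A1 requires a bounded link and an exponential moment for the response. Assumption A2 requires a bounded number of visits. It covers every finite grid. It also covers independent times with a density bounded away from zero, when the bases are continuous splines or Fourier functions. RQJ consider these two kinds of design in their Theorems 3 and 5.

**Theorem 1** *Assume A1 and A2.*

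*(a) For every $a>\alpha$ there is $c>0$ such that $M_n\ge cn^{-a}$ for all $n\ge3$. Also $M_n\ge c/n$. Fix $l\ge0$, $\rho>0$ and a link $m_0$ with $\sup|m_0|<1$. The bounds still hold if the response is binary and $m-m_0$ and its derivatives up to order $l$ are bounded by $\rho$.*

*(b) For a constant $C$ depending on neither $n\ge3$ nor the response law, Algorithm 1 satisfies*

$$E\,\mathcal L(\hat f)\le C(\log n)^C\,(n^{-1}+E\epsilon^2)^{\alpha}.$$

*In particular, $M_n=n^{-\alpha+o(1)}$.*

No finite amount of smoothness improves the exponent. Appendix F gives conditions under which a moment estimator has $E\epsilon^2=O(1/n)$. Under those conditions, sample splitting attains the exponent without knowledge of $\theta$.

If $\mathbf t^*$ is in the support of $\Pi$, then (6) holds with $a=1$. Each link that occurs in training can therefore be estimated at rate $1/n$, up to logarithms. By comparison, the usual squared error of a local linear smoother in the $\tilde d=d+d(d+1)/2$ variables used by RQJ is $n^{-4/(\tilde d+4)}$.

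The remaining theorems evaluate $\alpha$. For $0<r<1$, put

$$\psi_a(r)=\tanh(\tau)\tanh(a\tau/2),\qquad\text{where }\cosh\tau=1/r .$$

As $a$ runs from 0 to 1, this increases from 0 to $1-r$. We apply $\psi_a$ to a symmetric matrix through its eigenvalues.

**Theorem 2** *Suppose that $\mathcal R$ contains a matrix $R\succ0$ with $R'\preceq R$ for all $R'\in\mathcal R$. Then*

$$\alpha=\max\{a\in[0,1]:\ \Sigma_*\succeq\psi_a(R)\}.$$

The matrices $\Sigma_*$ and $R$ need not commute. The theorem applies to a common schedule with nonsingular reliability. It also applies to every informative design when $d=1$. In that case let $v<1$ be the smallest training value of $\Sigma_{\mathbf t}$, and let $v_*=\Sigma_*$. Then $\alpha=1$ if $v_*\ge v$, and otherwise

$$\alpha=\frac{\operatorname{artanh}\big(v_*/\sqrt{v(2-v)}\big)}{\operatorname{artanh}\big(v/\sqrt{v(2-v)}\big)}. \tag{7}$$

A calculation with sinusoidal links would suggest the exponent $v_*/v$. By convexity, the true exponent is strictly smaller.

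When $d\ge2$ there is usually no best schedule. Attach to each reliability matrix the complex ellipsoid

$$\mathcal E(R)=\{R^{1/2}u:\ u\in\mathbb C^d,\ |u|\le1\},$$

and let $K=\bigcup_{R\in\mathcal R}\mathcal E(R)$. The *polynomial hull* of $K$ is

$$\hat K=\{z\in\mathbb C^d:\ |H(z)|\le\max_K|H|\text{ for every homogeneous polynomial }H\}.$$

**Theorem 3** *For any compact $\mathcal R$, we have $\alpha=1$ if and only if $\mathcal E(R_*)\subseteq\hat K$. In that case $\|F\|_{R_*}\le\|F\|_{\mathcal R}$ for every entire $F$.*

Under A1 and A2, the hull is thus the exact limit of nearly parametric prediction. Outside it, every method loses a power of $n$. The next result gives matrix conditions that are easy to check. For positive definite $R_1$ and $R_2$, write

$$R_1\#_\lambda R_2=R_1^{1/2}(R_1^{-1/2}R_2R_1^{-1/2})^\lambda R_1^{1/2}.$$

**Theorem 4** *Let $\mathcal R$ be compact.*

*(a) If $\mathcal R=\{R_1,R_2\}$ with $R_1,R_2\succ0$, then $\alpha=1$ if and only if $R_*\preceq R_1\#_\lambda R_2$ for some $\lambda\in[0,1]$.*

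*(b) If $R_*$ and all members of $\mathcal R$ are diagonal and positive definite, then $\alpha=1$ if and only if $\log R_*\preceq D$ for some $D$ in the convex hull of $\{\log R:R\in\mathcal R\}$.*

*(c) If $\mathcal E(2R_*)\cap\mathbb R^d\subseteq K$, then $\alpha=1$. The factor 2 cannot be reduced, even for $d=2$.*

Diagonal matrices arise for independent predictors with one index each, as in the first simulation settings of RQJ.

Frenkel *et al.* (2025) obtain the conditions in (a) and (b) by testing tensor powers against arbitrary tensors. A link supplies only polynomials, that is, symmetric tensors, so necessity needs a separate proof here. For general $\mathcal R$ the two problems have different answers, as Section 4.2 shows.

Finally we consider when a polynomial rate is available at all. Let $V\subseteq\mathbb R^d$ be the union of the column spaces of the matrices in $\mathcal R$.

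**Theorem 5** *Assume A1 and A2.*

*(a) If $V$ has an interior point, then $\alpha>0$.*

*(b) If some polynomial vanishes on $V$ but not identically on the column space of $R_*$, then $\inf_nM_n>0$.*

*If $R_*\succ0$ and the bases are splines or trigonometric polynomials, exactly one of these two cases occurs.*

For those bases and targets, a logarithmic minimax rate never occurs. If every subject has fewer than $d$ visits in total, all on a finite grid, then $V$ is a finite union of proper subspaces. Consistent prediction at a nonsingular target is then impossible in the minimax sense, however fine the grid.

Our results determine powers of $n$ and leave smaller factors open. We also have no closed form for $\alpha$ when the training schedules are incomparable and $0<\alpha<1$. In that case Theorems 2 and 3 give bounds, as the second example illustrates.

## 4 Examples

In both examples $\theta$ is known.

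### 4.1 Two Complementary Schedules

Take two independent predictors, each a constant curve with a standard normal level. The indices are the two levels, and $\sigma^2=1$. A predictor measured $T$ times has reliability $T/(T+1)$.

Each training subject has visit counts $(1,T)$ or $(T,1)$ with equal probability, where $T\ge2$. The future subject has counts $(2,2)$. RQJ observe that, given two schedules, SIMFE essentially fits a separate link to each group.

By Theorem 2, either group alone yields the exponent (7) with $v=1/2$ and $v_*=1/3$. This is $\alpha\approx0.616$, whatever the value of $T$.

For the two groups together, Theorem 4(b) and symmetry give $\alpha=1$ exactly when

$$\frac12\cdot\frac{T}{T+1}\ge\Big(\frac23\Big)^2,\qquad\text{that is, } T\ge8 .$$

With $T=8$, an arbitrary bounded interaction is predicted at a nearly parametric rate, although no training subject had both predictors measured twice. With $T=7$, no method achieves this.

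### 4.2 One Visit per Curve

Let $X(t)=\sqrt2\,(Z_1\cos2\pi t+Z_2\sin2\pi t)$, with indices $Z_1$ and $Z_2$. A single visit at time $t$ gives

$$R_t=r\,b_tb_t^T,\qquad b_t=(\cos2\pi t,\sin2\pi t)^T,\qquad r=2/(2+\sigma^2).$$

The future subject is measured at times $0$ and $1/4$ with error variance $\sigma_*^2$. Hence $R_*=r_*I$, where $r_*=2/(2+\sigma_*^2)$.

If the training time lies on any finite grid, Theorem 5(b) shows that $M_n$ stays bounded away from zero.

Now let the training time be uniform on $[0,1]$. Then $K$ contains the real disc of radius $\sqrt r$, so Theorem 4(c) gives $\alpha=1$ for $r_*\le r/2$. Conversely, $|z_1+iz_2|^2$ has maximum $r$ on $K$ and maximum $2r_*$ on $\mathcal E(R_*)$. By Theorem 3,

$$\alpha=1\iff r_*\le r/2. \tag{8}$$

Theorem 3 also gives $\|F\|_{(r/2)I}\le\|F\|_{\mathcal R}$. For larger $r_*$, the exponent is therefore at least the value of (7) at $v=1-r/2$ and $v_*=1-r_*$. For instance, $\sigma^2=\sigma_*^2=2$ gives $0.55<\alpha<1$.

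The index rates of RQJ favor finite sets of time points over continuous designs. For prediction at a new schedule, this example reverses that order.

The same model separates our criterion from two others. First, train only at time $0$ and predict from one visit at a small time $t>0$, with the same error variance. The Kullback–Leibler divergence used by SIMFE tends to zero with $t$. Yet Theorem 5(b), applied to the polynomial $z_2$, gives $\inf_nM_n>0$ for each such $t$.

Second, all matrices in the uniform design are singular. Testing against an antisymmetric tensor shows that they dominate only singular matrices in the sense of Frenkel *et al.* (2025), whereas (8) includes nonsingular targets.

## A Assumptions

**A1.** The response satisfies $E(Y\mid\delta,\mathbf t,e)=m(Z)$ for a measurable $m$ with $|m|\le1$. Also $Ee^{|Y|}\le C_0$, for a fixed constant $C_0\ge3$.

**A2.** The basis functions are continuous, and $\Pi$ is a finite mixture. Each component fixes the number of visits for each predictor and is of one of two types:

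- a point mass;
- a law on a closed box in $[0,1]^T$, where $T$ is the total number of visits, with density bounded away from zero on the box. On the box, the entries of $S_{\mathbf t}$ agree with functions that are real analytic in a neighborhood of it.

For splines, the boxes are obtained by cutting at the knots. Under A2 the set $\mathcal R$ is compact.

## B Two Lemmas

Below, $G$ and $G'$ are independent $N(0,I_d)$ vectors, and every reliability matrix satisfies $0\preceq R\prec I$. Positive constants $c$ and $C$ may change from line to line.

For $h:\mathbb R^d\to\mathbb C$, bounded or square integrable, define

$$N_R(h)^2=E\big|E\{h(R^{1/2}G+(I-R)^{1/2}G')\mid G\}\big|^2,\qquad F_h(z)=E\,h(G)e^{z^TG-z^Tz/2}.$$

The seminorm $N_R(h)$ is at most $(E|h(G)|^2)^{1/2}$. By (4), $N_{R_{\mathbf t}}(m-m')^2$ is the mean squared difference of $f_{m,\theta}$ and $f_{m',\theta}$ at schedule $\mathbf t$. The function $F_h$ is entire, and $F_h(x)=Eh(x+G)$ for real $x$.

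For positive definite $A$ and $B$, put

$$Q_{A,B}(h)=\iint h(x)\overline{h(y)}\exp\Big\{-\tfrac14(x+y)^TA^{-1}(x+y)-\tfrac14(x-y)^TB^{-1}(x-y)\Big\}dx\,dy .$$

Expanding the square in $N_R^2$ with two independent copies of $G'$ gives

$$N_R(h)^2=(2\pi)^{-d}\det(I-R^2)^{-1/2}\,Q_{I+R,I-R}(h). \tag{9}$$

**Lemma 1** *For bounded $h$,*

$$N_R(h)^2=\pi^{-d}\int_{\mathbb C^d}|F_h(R^{1/2}u)|^2e^{-|u|^2}du. \tag{10}$$

*Moreover $\|F_h\|_0\le\|h\|_\infty$ and $\|F_h\|_R\le N_R(h)$. For all real $n\ge3$, with $C$ depending only on $R$,*

$$N_R(h)^2\le C(\log n)^d\|F_h\|_R^2+C\|h\|_\infty^2/n. \tag{11}$$

*Proof.* Let $g(x)=Eh(R^{1/2}x+(I-R)^{1/2}G')$. Then $F_g(u)=F_h(R^{1/2}u)$ for real $u$, and hence for complex $u$.

The map $g\mapsto F_g$ sends the Hermite polynomial $He_\nu$ to $u^\nu$. These two families are orthogonal, with squared norms $\nu!$, under the law of $G$ and under $\pi^{-d}e^{-|u|^2}du$ respectively. This is Bargmann's isometry, and it gives (10).

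For $z=x+iy$ we have

$$E|e^{z^TG-z^Tz/2}|=e^{|y|^2/2},\qquad E|e^{z^TG-z^Tz/2}|^2=e^{|z|^2}.$$

The first identity bounds $\|F_h\|_0$. The second, with the Cauchy–Schwarz inequality applied to $F_g$, bounds $\|F_h\|_R$.

The integrand in (10) is at most $\|F_h\|_R^2$, and also at most $\|h\|_\infty^2e^{-(1-\|R\|)|u|^2}$. Splitting the integral at $|u|^2=C\log n$ proves (11). ∎

The next lemma turns a single entire function into perturbations for every sample size.

**Lemma 2** *Fix $l\ge0$, a matrix $R_*$, and an entire $F$ with $\|F\|_0\le1$. There are real smooth functions $h_k$, $k\ge1$, bounded by one together with their derivatives up to order $l$, such that*

$$N_R(h_k)\le\|F\|_R^k\ \text{ for every }R,\qquad N_{R_*}(h_k)\ge c\,(k+1)^{-(d+l)/2}\|F\|_{R_*}^k .$$

*The constant $c$ does not depend on $k$.*

*Proof.* Set $F_k(z)=F(z/\sqrt{k+1})^k$, so that $|F_k(x+iy)|\le\exp\{k|y|^2/(2k+2)\}$. The function $g(z)=EF_k(z+iG)$ is entire, and a Gaussian integral gives

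$$|g(x+iy)|\le(k+1)^{d/2}e^{k|y|^2/2}.$$

Apply Cauchy's estimates on polydiscs of radius $(k+1)^{-1/2}$. On $\mathbb R^d$, the function $g$ and its derivatives up to order $l$ are then bounded by $D_k=l!\,e^{d/2}(k+1)^{(d+l)/2}$.

For real $x$, the mean value property gives $F_g(x)=EF_k(x+G'+iG)=F_k(x)$. Thus $F_g=F_k$, and (10) yields

$$N_R(g)^2\le\|F\|_R^{2k}\,\pi^{-d}\int e^{-|u|^2/(k+1)}du=(k+1)^d\|F\|_R^{2k}.$$

Since $R_*\prec I$, the supremum defining $\|F\|_{R_*}$ is attained at some $u_0$. Evaluating $\|F_k\|_{R_*}$ at $u=\sqrt{k+1}\,u_0$ and using Lemma 1 gives

$$N_{R_*}(g)\ge e^{-|u_0|^2/2}\|F\|_{R_*}^k .$$

Finally, $N_R(g)^2=N_R(\operatorname{Re}g)^2+N_R(\operatorname{Im}g)^2$. Let $h_k$ be whichever of $\operatorname{Re}g/D_k$ and $\operatorname{Im}g/D_k$ has the larger value of $N_{R_*}$. ∎

## C Proof of Theorem 1

**Lower bound.** Reduce $\rho$ so that $\sup|m_0|+\rho<1$. Suppose that a real function $h$ and its derivatives up to order $l$ are bounded by one, and that $N_R(h)^2\le1/n$ on $\mathcal R$. Consider responses in $\{-1,1\}$ with links $m_\pm=m_0\pm\rho h$.

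The law of $(\mathbf t,W)$ is the same in both models. Given $(\mathbf t,W)$, the response has mean $f_\pm=f_{m_\pm,\theta}$, which is bounded away from $\pm1$. The Kullback–Leibler divergence between the two samples is therefore at most

$$nE\frac{(f_+-f_-)^2}{1-f_-^2}\le Cn\sup_{R\in\mathcal R}N_R(h)^2\le C.$$

The two target functions are $2\rho N_{R_*}(h)$ apart. The two-point method (Tsybakov, 2009, Chapter 2) gives

$$M_n\ge c\,N_{R_*}(h)^2. \tag{12}$$

The choice $h\equiv n^{-1/2}$ proves $M_n\ge c/n$, which settles the case $\alpha=1$.

Suppose $\alpha<1$, and choose $a'$ with $\alpha<a'<\min(a,1)$. Since (6) fails at $a'$, there is an $F$ with $\|F\|_0=1$ and $\|F\|_{R_*}>x^{a'}$, where $x=\|F\|_{\mathcal R}$. Necessarily $x<1$.

If $x=0$, use $h_1$ from Lemma 2 in (12) to obtain $\inf_nM_n>0$. Otherwise let $k$ be the least integer with $x^{2k}\le1/n$. Then $k=O(\log n)$ and $x^{2k}\ge x^2/n$. Using $h_k$ in (12) gives

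$$M_n\ge c(\log n)^{-d-l}n^{-a'}\ge cn^{-a}.$$

This proves (a).

**Upper bound.** Condition on $\hat\theta$, rotated to be as close as possible to $\theta$. The loss never exceeds 4, so we may assume that $\epsilon$ is below a small fixed constant.

Consider parameters near $\theta$, and any training schedule or $\mathbf t^*$. The covariance in (3) lies between $cI$ and $CI$. The mean is affine in $w$ with bounded coefficients. The covariance and these coefficients are uniformly Lipschitz in the parameter. Pinsker's inequality for two normal laws gives

$$|f_{m',\hat\theta}(\mathbf t,w)-f_{m',\theta}(\mathbf t,w)|\le C\epsilon(1+|w|)\qquad\text{for all }|m'|\le1. \tag{13}$$

*Step One: error averaged over the training schedules.* Put $L=2\log n$ and $\mathcal A=\{|Y|\le L,\ |W|\le L\}$. Then $P(\mathcal A^c)\le Cn^{-2}$.

For $|w|\le L$, restricting the integral (4) to $|z|\le CL$ changes it by at most $C/n$. In that region the exponent of the normal density is $O(L^2)$. Replace the exponential by its Taylor polynomial of degree $J=\lceil C'L^2\rceil$. For large $C'$, this causes a further error of at most $C/n$.

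On $\{|w|\le L\}$, every $f_{m',\hat\theta}$ is thus within $C/n$ of one fixed linear space. That space consists of $\det(\Sigma_{\mathbf t})^{-1/2}$ times polynomials of degree at most $3J$ in $(\tilde z,\Sigma_{\mathbf t}^{-1})$, all computed at $\hat\theta$. Its dimension is at most $C(\log n)^C$. By the volume bound for balls, the class $\{f_{m',\hat\theta}\}$ has a uniform $C/n$-net on this region with log-cardinality at most $C(\log n)^C$.

Write $f_0=f_{m,\theta}$, and let $\|\cdot\|$ be the $L^2$ norm under the training law. Define

$$\zeta_f=1_{\mathcal A}\{(Y-f)^2-(Y-f_0)^2\}.$$

For $|f|\le1$,

$$|\zeta_f|\le CL,\qquad E\zeta_f^2\le CL^2\|f-f_0\|^2,\qquad \big|E\zeta_f-\|f-f_0\|^2\big|\le C/n.$$

Apply Bernstein's inequality and a union bound on the net. Passing from the net to the whole class costs $O(L/n)$. With probability at least $1-1/n$, the sample means $\bar\zeta_f$ therefore satisfy

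$$\big|\bar\zeta_f-\|f-f_0\|^2\big|\le\tfrac12\|f-f_0\|^2+C(\log n)^C/n$$

for all $f$ in the class.

With probability at least $1-C/n$, every observation lies in $\mathcal A$. The fitted function then has no larger a value of $\bar\zeta_f$ than $f_{m,\hat\theta}$ does. On both events,

$$\|f_{\hat m,\hat\theta}-f_0\|^2\le3\|f_{m,\hat\theta}-f_0\|^2+C(\log n)^C/n.$$

Let $h=\hat m-m$. Using (13) twice gives

$$E\int N_{R_{\mathbf t}}(h)^2\,d\Pi(\mathbf t)\le C\epsilon^2+C(\log n)^C/n. \tag{14}$$

*Step Two: from the average to the supremum.* We claim that, for every real $h$ with $|h|\le2$,

$$\sup_{R\in\mathcal R}N_R(h)^2\le C(\log n)^C\Big\{\int N_{R_{\mathbf t}}(h)^2\,d\Pi(\mathbf t)+1/n\Big\}. \tag{15}$$

This is immediate at the atoms of $\Pi$. On a box from A2, the map $\mathbf t\mapsto R_{\mathbf t}$ extends holomorphically to a convex complex neighborhood. Shrink the neighborhood so that $\operatorname{Re}(I\pm R_{\mathbf t})^{-1}\succeq I/3$ and $\det(I-R_{\mathbf t}^2)$ stays away from zero.

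By (9), the function $g(\mathbf t)=N_{R_{\mathbf t}}(h)^2$ extends holomorphically to this neighborhood, with a bound that does not depend on $h$. Its tensor Chebyshev coefficients therefore decay geometrically, uniformly in $h$. Hence some polynomial $H$, of degree $J=O(\log n)$ in each variable, is within $1/n$ of $g$ on the box.

Nikolskii's inequality (DeVore and Lorentz, 1993, Chapter 4), applied in each of the $T$ variables, gives $\sup|H|\le CJ^{2T}\int|H|$ on the box. The design density is bounded below there, so (15) follows.

*Step Three: transfer to the target.* By Lemma 1 and (6),

$$\|F_h\|_{R_*}\le2\sup_{R\in\mathcal R}N_R(h)^\alpha .$$

Combining this with (11), (14), (15) and Jensen's inequality gives

$$E\,N_{R_*}(h)^2\le C(\log n)^C(n^{-1}+\epsilon^2)^\alpha .$$

By (13), $\mathcal L(\hat f)\le2N_{R_*}(h)^2+C\epsilon^2$. Averaging over $\hat\theta$ and using Jensen's inequality again proves (b). ∎

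## D Proof of Theorem 2

By monotonicity, $\|F\|_{\mathcal R}=\|F\|_R$. Rotate coordinates so that $R=\operatorname{diag}(1/\cosh\tau_j)$.

The orthonormal Hermite functions $\varphi_k$ on the line are uniformly bounded, by Cramér's inequality. Mehler's formula states that, for $s>0$,

$$\sum_ke^{-sk}\varphi_k(x)\varphi_k(y)=c_s\exp\Big\{-\tfrac14\tanh(s/2)(x+y)^2-\tfrac14\coth(s/2)(x-y)^2\Big\}.$$

Let $\Phi_\nu(x)$ be the normalized product $\prod_j\varphi_{\nu_j}(x_j\sqrt{\coth\tau_j})$. These functions form a uniformly bounded orthonormal basis of $L^2(\mathbb R^d)$. For $0<a\le1$, set

$$A_a=\operatorname{diag}\{\tanh\tau_j\coth(a\tau_j/2)\},\qquad B_a=\psi_a(R).$$

Mehler's formula with $s=a\tau_j$ gives

$$Q_{A_a,B_a}(h)=c_a\sum_\nu e^{-a\tau^T\nu}|\langle h,\Phi_\nu\rangle|^2,\qquad h\in L^2(\mathbb R^d). \tag{16}$$

The half-angle identities give $A_1=I+R$ and $B_1=I-R$. By (9), the expression (16) at $a=1$ is a constant multiple of $N_R(h)^2$.

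**If $\Sigma_*\succeq B_a$, then $\alpha\ge a$.** Put $R'=I-B_a$. Then $R\preceq R'\prec I$ and $R_*\preceq R'$. Since

$$A_a+B_a=\operatorname{diag}\{2\tanh\tau_j\coth(a\tau_j)\}\succeq2I,$$

we have $I\prec I+R'\preceq A_a$.

For $A\succ I\succ B\succ0$, take independent vectors $b\sim N(0,(A-I)/2)$ and $\xi\sim N(0,(B^{-1}-I)/2)$. Then

$$Q_{A,B}(h)=(\det A)^{1/2}\,E\Big|\int h(x)e^{-|x-b|^2/2+i\xi^Tx}dx\Big|^2. \tag{17}$$

To check this, expand the square. The kernel is

$$\exp\{-|x+y-2b|^2/4-|x-y|^2/4+i\xi^T(x-y)\}.$$

Averaging over $b$ produces the factor in $x+y$, and averaging over $\xi$ produces the factor in $x-y$.

The density of $N(0,R'/2)$ is at most a constant multiple of the density of $N(0,(A_a-I)/2)$. So (9) and (17) give $N_{R'}(h)^2\le CQ_{A_a,B_a}(h)$. Hölder's inequality in (16) now yields

$$N_{R'}(h)\le C\|h\|_{L^2}^{1-a}N_R(h)^a. \tag{18}$$

Let $\|F\|_0=1$. Take $h_k$ from Lemma 2 with $l=0$ and target $R'$, and apply (18) to $h_k1_{\{|x|\le k\}}$. The truncation changes each of $N_R$ and $N_{R'}$ by at most $P(|G|>k)^{1/2}\le Ce^{-k^2/8}$. Hence

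$$c(k+1)^{-d/2}\|F\|_{R'}^k\le Ck^{d/2}\big(\|F\|_R^k+Ce^{-k^2/8}\big)^a+Ce^{-k^2/8}.$$

Take $k$th roots and let $k\to\infty$. This gives $\|F\|_{R_*}\le\|F\|_{R'}\le\|F\|_R^a$, which is (6).

**If $0<a<\alpha$, then $\Sigma_*\succeq B_a$.** By (16), $N_R(\Phi_\nu)^2=Ce^{-\tau^T\nu}$. Apply (6) and Lemma 1, with $n=3e^{\tau^T\nu}$, to obtain

$$N_{R_*}(\Phi_\nu)^2\le C(1+\tau^T\nu)^de^{-\alpha\tau^T\nu}.$$

Thus $\sum_\nu e^{a\tau^T\nu}N_{R_*}(\Phi_\nu)^2<\infty$. Expand $h\in L^2(\mathbb R^d)$ in the basis $\Phi_\nu$. The triangle and Cauchy–Schwarz inequalities give

$$N_{R_*}(h)^2\le CQ_{A_a,B_a}(h).$$

Take $h(x)=e^{i\xi^Tx}1_{\{|x|\le k\}}$ and let $k\to\infty$. By dominated convergence,

$$e^{-\xi^T\Sigma_*\xi}\le Ce^{-\xi^TB_a\xi}\qquad\text{for all }\xi\in\mathbb R^d.$$

Scaling $\xi$ shows that $\Sigma_*\succeq B_a$. The two implications and the continuity of $B_a$ in $a$ prove the theorem. ∎

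## E Proofs of Theorems 3, 4 and 5

**Theorem 3.** Let $F$ be entire and let $z\in\hat K$. The set $K$ is invariant under multiplication by complex numbers of modulus one. By Cauchy's formula, each homogeneous part of $F$ is bounded on $K$ by $\max_K|F|$. Therefore

$$|F(\lambda z)|\le(1-\lambda)^{-1}\max_K|F|,\qquad 0<\lambda<1.$$

Apply this to $F^j$ and take $j$th roots. Letting $j\to\infty$ and then $\lambda\to1$ gives $|F(z)|\le\max_K|F|$.

Suppose that $\mathcal E(R_*)\subseteq\hat K$. For $u\ne0$, apply the last inequality to $z\mapsto F(|u|z)$ at the point $R_*^{1/2}u/|u|$. We obtain $|F(R_*^{1/2}u)|\le e^{|u|^2/2}\|F\|_{\mathcal R}$. Hence $\|F\|_{R_*}\le\|F\|_{\mathcal R}$ and $\alpha=1$.

Otherwise there is a homogeneous $H$, of degree $k\ge1$, with $\max_{\mathcal E(R_*)}|H|>\max_K|H|$. Since

$$\|H\|_R=(k/e)^{k/2}\max_{\mathcal E(R)}|H|,$$

we have $\|H\|_{R_*}>\|H\|_{\mathcal R}$. For $0<\gamma<1/2$, the function $F(z)=H(z)e^{-\gamma z^Tz}$ has $\|F\|_0<\infty$. Also

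$$\|F-H\|_R\le C\sup_u|u|^k(e^{\gamma|u|^2}-1)e^{-|u|^2/2},$$

which tends to zero with $\gamma$, uniformly in $R$. For small $\gamma$, inequality (6) fails at $a=1$. Thus $\alpha<1$. ∎

**Theorem 4.** For a probability vector $w$ and positive numbers $r_j$, the weighted arithmetic-geometric mean inequality gives

$$\max_{z\in\mathcal E(\operatorname{diag}r)}\prod_j|z_j|^{2w_j}=\prod_j(w_jr_j)^{w_j}. \tag{19}$$

When $w$ is rational, a power of the product on the left is the modulus of a monomial.

*(a)* Write $R_1=UU^T$ and $R_2=UDU^T$, with $D=\operatorname{diag}(D_j)$. Then $R_1\#_\lambda R_2=UD^\lambda U^T$.

Sufficiency is the usual complex interpolation argument. For $|u|\le1$ and a polynomial $H$, the function $\omega\mapsto H(UD^{\omega/2}u)$ is bounded and holomorphic on the strip $0\le\operatorname{Re}\omega\le1$. On the two boundary lines, its argument lies in $\mathcal E(R_1)$ and $\mathcal E(R_2)$ respectively. The three-lines theorem gives

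$$\max_{\mathcal E(R_1\#_\lambda R_2)}|H|\le\max_{\mathcal E(R_1)\cup\mathcal E(R_2)}|H|. \tag{20}$$

Theorem 3 now applies.

For necessity, change coordinates by $U^{-1}$, which preserves the hull condition. Then $K=\mathcal E(I)\cup\mathcal E(D)$, and the target matrix is $B=U^{-1}R_*U^{-T}$. Suppose that $B\not\preceq D^\lambda$ for every $\lambda\in[0,1]$. The largest eigenvalue of

$$\Lambda(\lambda)=B^{1/2}D^{-\lambda}B^{1/2}$$

then has a minimum $\kappa>1$ over $[0,1]$, attained at some $\lambda_0$.

Consider $u^T\Lambda'(\lambda_0)u$ as $u$ ranges over real unit vectors in the top eigenspace of $\Lambda(\lambda_0)$. Its values form an interval. The upper and lower endpoints are the right and left derivatives of the largest eigenvalue. By minimality we can choose $u$ so that this value is zero if $0<\lambda_0<1$, nonnegative if $\lambda_0=0$, and nonpositive if $\lambda_0=1$.

Put

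$$z=B^{1/2}u,\qquad w_j=z_j^2D_j^{-\lambda_0}/\kappa,\qquad s=\sum_jw_j\log D_j .$$

Then $z\in\mathcal E(B)$, the $w_j$ sum to one, and $u^T\Lambda'(\lambda_0)u=-\kappa s$. In each of the three cases, $\lambda_0s=\max(0,s)$. Hence

$$\prod_j|z_j|^{2w_j}=\kappa\max(1,e^s)\prod_jw_j^{w_j}.$$

By (19), this is $\kappa$ times the maximum of the same product over $K$. Keep $z$ fixed and replace $w$ by a nearby rational probability vector with the same support. The inequality stays strict, so a monomial shows that $z\notin\hat K$. By Theorem 3, $\alpha<1$.

*(b)* By (20), the positive definite matrices whose ellipsoids lie in $\hat K$ are closed under weighted geometric means. For diagonal matrices these means are convex combinations of logarithms. This proves sufficiency.

Suppose the condition fails. Then the diagonal of $\log R_*$ lies outside the closed convex set of vectors dominated by a point of the convex hull. A separating hyperplane has a nonnegative normal, which we scale to a probability vector $w$. Thus

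$$\sum_jw_j\log(R_*)_{jj}>\max_{R\in\mathcal R}\sum_jw_j\log R_{jj}.$$

By compactness we may take $w$ rational. Then (19) and Theorem 3 give $\alpha<1$.

*(c)* The case $d=1$ follows from monotonicity, so let $d\ge2$. We use the classical argument that identifies the Lie ball as a polynomial hull. Let $H$ be homogeneous with $\max_K|H|\le1$. Then $H_1(u)=H(\sqrt2R_*^{1/2}u)$ is bounded by one on the real unit ball. It suffices to prove the same bound for complex $u$ with $|u|^2\le1/2$.

Write $u=z_1b_1+z_2b_2$, with $b_1$ and $b_2$ real and orthonormal. Put $\omega_\pm=z_1\pm iz_2$, so that $|\omega_\pm|\le1$. A point with $\omega_\pm=e^{i(\gamma\pm\vartheta)}$ equals $e^{i\gamma}(b_1\cos\vartheta+b_2\sin\vartheta)$, and $|H_1|\le1$ there. The maximum principle on the bidisc gives $|H_1(u)|\le1$.

The sharpness of the factor 2 follows from (8). ∎

**Theorem 5.** *(a)* The set $V$ is a countable union of dilates of the compact set $K\cap\mathbb R^d$. By Baire's theorem, $K$ contains a real cube.

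A polynomial of degree $k$ that is bounded by one on an interval is bounded by $C^k$ on any fixed disc (DeVore and Lorentz, 1993, Chapter 4). Applying this in each variable gives $|H(z)|\le C^k\max_K|H|$ for $|z|\le1$ and every $H$ of degree $k$.

By homogeneity, $\mathcal E(rI)\subseteq\hat K$ for some $r>0$. Theorems 3 and 2 then give

$$\alpha(\mathcal R,R_*)\ge\alpha(\{rI\},R_*)>0 .$$

*(b)* Let $H$ be the given polynomial, and let $F(z)=H(z)e^{-z^Tz/4}$. A polynomial that vanishes on a real subspace vanishes on its complexification. Thus $\|F\|_{\mathcal R}=0$ and $0<\|F\|_{R_*}\le\|F\|_0<\infty$. Normalize $F$, apply Lemma 2 with $k=1$, and use (12).

For the final statement, (5) shows that the column space of $R_{\mathbf t}$ is that of $\eta^T\Delta S_{\mathbf t}^T$. For splines, $V$ is therefore a finite union of polynomial images of semialgebraic sets. The same holds for trigonometric polynomials, once each time is represented by a point on a circular arc.

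By the Tarski–Seidenberg theorem, $V$ is semialgebraic. A semialgebraic set either has an interior point or lies in the zero set of a nonzero polynomial, and not both (Bochnak *et al.*, 1998, Chapter 2). When $R_*\succ0$, these are cases (a) and (b). ∎

## F Estimating the Finite-Dimensional Parameters

Assume A1, A2 and the following two conditions.

1. The linear map sending $(\mu,\Delta,\sigma^2)$ to the function $\mathbf t\mapsto(S_{\mathbf t}\mu,\ S_{\mathbf t}\Delta S_{\mathbf t}^T+\sigma^2I)$ in $L^2(\Pi)$ is injective.
2. The $d\times(d+1)$ matrix $[g_1,g_2]$ has $d$th singular value at least a fixed $\gamma>0$, where $g_1=E\,m(Z)Z$ and $g_2=E\,m(Z)(ZZ^T-I)$.

The first condition holds, for example, when times are independent with positive densities and, with positive probability, every predictor is measured at least twice. We use the moment idea behind principal Hessian directions (Li, 1992).

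Let $U=W-S_{\mathbf t}\mu$ and $\Gamma_{\mathbf t}=S_{\mathbf t}\Delta S_{\mathbf t}^T+\sigma^2I$. Given $\mathbf t$, the vector $U-S_{\mathbf t}\Delta\eta Z$ is independent of $Z$. Hence

$$E(YU\mid\mathbf t)=S_{\mathbf t}b,\qquad E\{Y(UU^T-\Gamma_{\mathbf t})\mid\mathbf t\}=S_{\mathbf t}\Psi S_{\mathbf t}^T,$$

where $b=\Delta\eta g_1$ and $\Psi=\Delta\eta g_2\eta^T\Delta$.

Estimate $\mu$, then $(\Delta,\sigma^2)$, and then $(b,\Psi)$ by linear least squares on the corresponding conditional moments. By the first condition, the population normal equations are invertible. By the second, $\Delta^{-1}[b,\Psi]$ has the same column space as $\eta$, and its $d$th singular value is bounded below.

Let $\hat\eta$ span the leading $d$ left singular vectors of the estimate of this matrix, normalized so that $\hat\eta^T\hat\Delta\hat\eta=I$. Use any fixed valid parameter if these steps fail to produce one.

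Up to rotation of $\hat\eta$, this estimator is a function of finitely many sample means, and it is uniformly Lipschitz near their expectations. By A1 and A2, these means have variances $O(1/n)$. Since $\epsilon\le1$, it follows that $E\epsilon^2=O(1/n)$, uniformly over the response laws that satisfy the second condition.

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* **14**, 187–214.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Carroll, R. J., Delaigle, A., and Hall, P. (2009). Nonparametric prediction in measurement error models. *Journal of the American Statistical Association* **104**, 993–1003.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Annals of Statistics* **39**, 1720–1747.

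DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* **19**, 633–667.

Frenkel, P. E., Mosonyi, M., Vrana, P., and Weiner, M. (2025). Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo–Ando geometric means. arXiv:2503.13379.

James, G. M. and Silverman, B. W. (2005). Functional adaptive model estimation. *Journal of the American Statistical Association* **100**, 565–576.

Jiang, C.-R., Yu, W., and Wang, J.-L. (2014). Inverse regression for longitudinal data. *Annals of Statistics* **42**, 563–591.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* **87**, 1025–1039.

Mynbaev, K. and Martins-Filho, C. (2015). Consistency and asymptotic normality for a nonparametric prediction under measurement errors. *Journal of Multivariate Analysis* **139**, 166–188.

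Oh, S. (2026). Minimax recovery of finite-index maps from finite coordinate observations under Gaussian covariate shift. arXiv:2612.00869.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Annals of Statistics* **27**, 2033–2053.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Radchenko, P., Qiao, X., and James, G. M. (2015). Index models for sparsely sampled functional data. *Journal of the American Statistical Association* **110**, 824–836.

Seshadreesan, K. P., Lami, L., and Wilde, M. M. (2018). Rényi relative entropies of quantum Gaussian states. *Journal of Mathematical Physics* **59**, 072204.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

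Yao, F., Lei, E., and Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–437.

Zhou, H., Balakrishnan, S., and Lipton, Z. C. (2023). Domain adaptation under missingness shift. *Proceedings of the International Conference on Artificial Intelligence and Statistics*.
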